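# Learning to Steer No-Regret Agents Is Almost as Easy as Steering Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator pays no-regret agents to influence how they play an unknown game. For mean-field games (MFGs), existing guarantees require density-independent transitions and compare payments with a baseline that need not be optimal. We remove both restrictions by determining what an optimal mediator can achieve. For every finite-horizon MFG, a one-round max–min formula gives the best attainable utility net of payments, up to an $\tilde O(\sqrt T)$ shift in the agents' regret. We then give one algorithm that, on every model class of bounded dimension, has worst-case regret within a polynomial factor of the regret of a mediator who is told the game plus the agents' own regret. Neither result needs continuity, and both extend to $N$-agent Markov games with arbitrary menus of payment rules. In Lipschitz MFGs the optimal regret against the first-best outcome has order $T^{3/4}$, with an unavoidable exponential dependence on the horizon whose base we identify. Under a strictness condition it drops to $\tilde O(\sqrt T)$. Finally, if the agents control only external rather than adaptive regret, learning to steer can take exponentially many rounds.

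## 1 INTRODUCTION

Mean-field games model large populations of agents who interact through their joint density. When such agents learn selfishly, the outcome can be poor for everyone. In the *steering problem* (Zhang et al., 2024), a mediator tries to improve the outcome through non-negative payments, knowing only that the agents have low regret.

Widmer, Huang and He (2025) introduced steering in unknown MFGs. Against agents with adaptive regret $\tilde O(\sqrt T)$, they bound both the utility gap and the excess payments by $\tilde O(T^{3/4})$. They leave two problems open. The first is to allow density-dependent transitions, as in epidemics and traffic. The second is to compete with an optimal payment scheme, since their baseline pays to cancel all differences in intrinsic rewards.

Both problems lead to a more basic one. An upper bound for one payment scheme does not say which part of the loss comes from the agents' imperfect learning and which part comes from the mediator's ignorance. We therefore ask:

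> *What is the best a mediator can do in a given game, and how much of it is lost by not knowing the game?*

**Main contributions.**

- In Sec. 4, we determine the value of steering in every known MFG (Thm. 4.1). A stationary threshold payment attains our formula. In continuous games, the long-run value is the maximum of utility minus exploitability (Thm. 4.2). This is the optimal benchmark sought in the second open problem.
- In Sec. 5, we prove our main result, a reduction from unknown to known games (Thm. 5.1). The resulting algorithm is minimax optimal up to polynomial factors on *each* model class, whatever the optimal rate of that class above the agents' own regret (Cor. 5.2). Its Lipschitz case settles the first open problem (Cor. 5.3).
- Also in Sec. 5, we show that a polynomial loss in the dimension is necessary, and that the loss becomes exponential under external regret (Thm. 5.4).
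- In Sec. 6, we extend the formula and the reduction to $N$-agent Markov games in which only trajectories are observed.

### 1.1 Closely Related Work

**Steering with payments.** Building on Monderer and Tennenholtz (2004), Zhang et al. (2024) steer no-regret players to equilibria of known games. Zhang, Lin, Chen and Sandholm (2025) identify the limiting net value of normal-form games with signals, and approach it at rate $T^{-1/4}$ with unknown utilities. Yorulmaz and Başar (2026) treat unknown utilities in extensive-form games. The latter two works assume separate regret guarantees for each signal or context, and their bounds grow with the size of the joint game. We use no signals, characterize the value at a finite regret level, and measure complexity through a model class.

**Playing against learners.** Deng et al. (2019) and Lin and Chen (2024) compare a principal's utility with the Stackelberg value. The latter also prove a square-root loss on a particular instance. Brown et al. (2023) show that learning a Stackelberg strategy can take exponential time against mean-based learners, while adaptive regret allows efficient simulation of best-response queries. Thm. 5.4(c) is an analogue for a mediator with payments. Campi et al. (2026) use a regret Lagrangian to compute optimal coarse correlated equilibria of MFGs. Our mediator instead faces the least favorable no-regret population.

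**Techniques.** Our converse is an approachability argument (Blackwell, 1956; see also Arunachaleswaran et al., 2024). It combines drift-plus-penalty control (Neely, 2010) with product weights and a refill (Cesa-Bianchi et al., 2007; Herbster and Warmuth, 1998). The confidence analysis follows Russo and Van Roy (2013), whose eluder dimension was brought to MFGs by Huang et al. (2023). The rare updates are in the spirit of Xiong et al. (2023). Charging adaptive regret once per epoch, and adding a confidence width to the payment, are ideas of Widmer et al. The new step is to be optimistic about an optimal *dual certificate* rather than a target policy.

## 2 PRELIMINARIES

**Mean-field games.** Fix $S$ states, $A\ge2$ actions, a horizon $H$ and an initial state distribution. A *flow* $\mu=(\mu_h)_{h\le H}\in\mathbb R^{HSA}$ is a sequence of state-action distributions whose first state marginal is the initial distribution. A *model* $M$ consists of transitions $P_h(\cdot|s,a,\mu_h)$, intrinsic rewards $r_h(s,a,\mu_h)\in[0,1]$, and a utility $U(\mu)\in[0,H]$ for the mediator. We write $r(\mu)$ for the reward vector.

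Freezing $\mu$ gives an MDP. Let $\nu^\pi(\mu)$ be the occupancy measure of policy $\pi$ in this MDP. Let $\Pi$ be the set of deterministic Markov policies, and put $\nu^w=\sum_\pi w(\pi)\nu^\pi$ for a mixture $w\in\Delta(\Pi)$. We identify a randomized Markov policy with the mixture that draws an action independently at each $(h,s)$. The two have the same occupancy in every MDP.

A flow is *feasible*, written $\mu\in\Psi_M$, if the following residual is zero:
$$\mathrm{res}_M(\mu)=\sum_{h<H}\sum_{s'}\Big|\sum_a\mu_{h+1}(s',a)-\sum_{s,a}\mu_h(s,a)P_h(s'|s,a,\mu_h)\Big|.$$
By forward recursion, each $w$ *generates* a unique flow with $\mu=\nu^w(\mu)$, and this flow is feasible. Every feasible flow is generated by a Markov policy.

**Function approximation.** We make the usual realizability assumption.

**Assumption A.** The true model $M^*$ belongs to a known class $\mathcal M$.

A *context* is either $z=(h,s,a,\mu_h)$ or $z=(H+1,\mu)$. The prediction $\psi_M(z)$ is the vector $(P_h(\cdot|s,a,\mu_h),r_h(s,a,\mu_h))$ in the first case, omitting $P_H$, and $U(\mu)/H$ in the second. Put
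$$D(M,M';z)=\tfrac12\|\psi_M(z)-\psi_{M'}(z)\|_2\le1,\qquad n=T(H+1),$$
where $T\ge2$ is the number of rounds.

**Definition 2.1 (Eluder dimension).** A context $z$ is *$\epsilon$-independent* of $z_1,\dots,z_k$ if some $M,M'\in\mathcal M$ satisfy $\sum_jD^2(M,M';z_j)\le\epsilon^2<D^2(M,M';z)$. Let $d\ge1$ bound the length of every sequence in which, for some common $\epsilon\ge n^{-1/2}$, each context is $\epsilon$-independent of its predecessors.

**Definition 2.2 (Flow dimension).** Let $d_0$ be the largest length of a sequence of flows, all feasible in one model of $\mathcal M$, such that each is infeasible in some model of $\mathcal M$ in which all its predecessors are feasible.

Fix $\delta\in(0,1)$. Let $\mathcal N$ be the covering number of $\{\psi_M\}$ at radius $\delta/n$ in the norm $\sup_z\|\cdot\|_2$, and set $\beta=4\log(\mathcal N/\delta)+H+3$. For models affine in $k$ bounded parameters, with arbitrary bounded features of the density, we have $d_0\le k$, $d=\tilde O(k)$ and $\beta=\tilde O(k+H)$ (Appx. E).

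## 3 THE STEERING PROBLEM FORMULATION

### 3.1 Interaction Protocol

We use the protocol of Widmer et al., allowing $U$ to be unknown. Each round $t\le T$ has three steps.

1. The mediator posts a payment rule $R^t$, which maps flows to $[0,B]^{HSA}$. We call $B$ the *cap*.
2. Each agent $i\le N$ chooses a policy $\pi^{i,t}$. Their average mixture generates $\mu^t$. The average payment is $\langle R^t(\mu^t),\mu^t\rangle$.
3. The mediator observes $\mu^t$, the trajectory and rewards of a uniformly random agent, and $U(\mu^t)/H$. The reward and utility observations carry independent centered 1-sub-Gaussian noise.

A round thus supplies contexts $z_{t,1},\dots,z_{t,H+1}$ and an unbiased observation of $\psi_{M^*}$ at each. Next states are encoded as one-hot vectors.

### 3.2 Behavioral Assumption

**Assumption B (Adaptive regret $\rho$).** For every agent $i$, policy $\pi\in\Pi$ and interval $I\subseteq[T]$,
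$$\sum_{t\in I}\big\langle r(\mu^t)+R^t(\mu^t),\ \nu^\pi(\mu^t)-\nu^{\pi^{i,t}}(\mu^t)\big\rangle\le\rho .$$

*External regret* $\rho$ requires this only for $I=[T]$. The agents are otherwise unrestricted. They may know the game, see $R^t$ and coordinate.

### 3.3 Performance Metrics

Define the mediator's net payoff and the population's deviation gains by
$$f_M(R,\mu)=U(\mu)-\langle R(\mu),\mu\rangle,\qquad g_M(R,\mu)=\big(\langle r(\mu)+R(\mu),\nu^\pi(\mu)-\mu\rangle\big)_{\pi\in\Pi}.$$
Averaging Assumption B over the agents gives, for every $q\in\mathbb R_+^\Pi$ and interval $I$,
$$\sum_{t\in I}\langle q,g_{M^*}(R^t,\mu^t)\rangle\le\|q\|_1\rho.\tag{1}$$

The objective is $\mathrm{Net}=\sum_tf_{M^*}(R^t,\mu^t)$. Let $\mathrm{OPT}_M(\rho)$ be the largest expected net payoff that an *informed* mediator can guarantee under Assumption B. This mediator knows $M$, has cap $B$, and may randomize and use the history.

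## 4 STEERING IN A KNOWN MODEL

### 4.1 The Value of Steering

Define the one-round quantities
$$\varphi_M(\Lambda)=\sup_{R,\ q\ge0,\ \|q\|_1\le\Lambda}\ \inf_{\mu\in\Psi_M}\big\{f_M(R,\mu)+\langle q,g_M(R,\mu)\rangle\big\},\qquad F_M^*=\sup_{\Lambda\ge0}\varphi_M(\Lambda),$$
where $R$ has cap $B$. We call $(R,q)$ a *certificate*. Put
$$\mathrm{Val}_M(\rho)=\sup_{\Lambda\ge0}\{T\varphi_M(\Lambda)-\Lambda\rho\},\qquad G=H(B+2),\qquad \rho_0=4G\sqrt{T\log(8|\Pi|GT^2)}.$$

**Theorem 4.1.** *For every model $M$ and every $\rho\ge0$,*
$$\mathrm{OPT}_M(\rho+\rho_0)-1\ \le\ \mathrm{Val}_M(\rho)\ \le\ \mathrm{OPT}_M(\rho).$$
*The second inequality needs only a stationary payment rule and external regret.*

In particular, $\mathrm{OPT}_M(\rho)/T\to F_M^*$ whenever $\rho_0\le\rho=o(T)$. We therefore call $TF^*_{M^*}-\mathrm{Net}$ the mediator's *regret*.

The best rule for a given $q$ is explicit. Write $q=\lambda w$ with $w\in\Delta(\Pi)$, and put $y=(1+\lambda)\mu-\lambda\nu^w(\mu)$. Then
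$$f_M+\langle q,g_M\rangle=U(\mu)+\langle r(\mu),\mu\rangle-\langle r(\mu)+R(\mu),y\rangle.\tag{2}$$
So it is optimal to pay $B$ on the coordinates where $\mu<\frac{\lambda}{1+\lambda}\nu^w(\mu)$, and nothing elsewhere. The mediator subsidizes exactly those state-action pairs whose mass falls below a quota.

**Proof sketch.** The second inequality follows from (1). For the first, the population keeps a vector $q^t$ of prices on its own regrets, and plays the flow that minimizes $f+\langle q^t,g\rangle$. It updates the prices multiplicatively. One potential function then bounds both the mediator's payoff and every interval regret.

### 4.2 The Optimal Benchmark and the Optimal Rates

Let $F$ denote utility minus exploitability:
$$F(\mu)=U(\mu)-\max_\pi\langle r(\mu),\nu^\pi(\mu)-\mu\rangle.$$

**Theorem 4.2.** *Let $M$ be continuous in the flow and let $B\ge H+1$. Let $\mu^*$ maximize $F$ on $\Psi_M$, let the Markov policy $\pi^*$ generate it, and put $\sigma(\mu)=\|\mu-\nu^{\pi^*}(\mu)\|_1$.*

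*(a) $F_M^*=F(\mu^*)$.*

*(b) Suppose $F(\mu^*)-F(\mu)\le\Gamma\sigma(\mu)^\gamma$ on $\Psi_M$, with $\gamma\ge1$ and $\Gamma>0$. Then $\varphi_M(\Lambda)\ge F_M^*-\Gamma(4H/\Lambda)^\gamma$ for $\Lambda\ge4\Gamma(2H)^{\gamma-1}$. If $\gamma=1$, this holds for all $\Lambda>0$.*

*(c) Suppose the hypothesis of (b) holds with $\gamma=1$. Suppose also that the MDP frozen at $\mu^*$ has a unique optimal action at every $(h,s)$, and that $\pi^*$ gives this action positive probability. Then $\varphi_M(\Lambda)=F_M^*$ for some finite $\Lambda$.*

By (a), when $r=0$ our regret is exactly the steering gap plus the steering cost of Widmer et al.

Call $M$ *$L$-Lipschitz* if $P_h$ is $L$-Lipschitz in $\mu_h$ for the $\ell_1$ norms, and $r$ and $U$ are Lipschitz with some constants $L_r$ and $L_U$. Appx. A.2 shows that (b) then holds with
$$\gamma=1,\qquad \Gamma=(L_U+2L_r+1+HL)(1+L)^{H-1}.\tag{3}$$

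Combining Thms. 4.1 and 4.2 gives the following bounds.

| Condition | Informed regret | Rate for $\rho=\tilde O(\sqrt T)$ |
|---|---|---|
| (b) with $\gamma=1$ | $4\sqrt{\Gamma HT\rho}$ | $T^{3/4}$ |
| (b) with $\gamma=2$ | $O(T^{1/3}\rho^{2/3})$ | $T^{2/3}$ |
| (c) | $O(\rho)$ | $T^{1/2}$ |

The target in (c) need not be an equilibrium. For example, take $H=1$ and two actions with rewards $1$ and $0$. Let $x$ be the mass on the second action and let $U=2x-x^2$, so that $F^*_M=1/4$ at $x=1/2$. Pay $2$ for the second action whenever $x<1/2$. Then $f$ plus the gain from deviating to that action is always at least $1/4$. Hence $\mathrm{Net}\ge T/4-\rho$.

The first row is tight in $T$, in $\rho$ and in the base of the exponential.

**Proposition 4.3.** *For every $L\ge0$ and $H\ge2$, there is an $L$-Lipschitz game with $S=A=2$, $r=0$ and $L_U\le1$ such that, for every cap and every $\rho\ge2\rho_0$,*
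$$TF_M^*-\mathrm{OPT}_M(\rho)\ge\min\Big\{T/2,\ \sqrt{(1+L)^{H-2}T\rho}\Big\}-1.$$

The game is an epidemic that amplifies small deviations. Similar amplification limits the accuracy of the mean-field approximation itself (Yardim et al., 2024).

## 5 STEERING UNDER MODEL UNCERTAINTY

### 5.1 Optimism over Certificates

A certificate refers to deviations that the agents may never take, so the data need not reveal their value. We handle this by paying a bonus wherever the model is uncertain. With the bonus, every deviation is worth at least as much in the true game as in the estimated one. The bonus costs money only where the population actually goes, and there it shrinks.

Write $\|M-M'\|_t^2=\sum_{s<t}\sum_hD^2(M,M';z_{s,h})$. Let $\bar M_t$ be the least-squares fit of $\psi_M$ to the observations before round $t$. Define
$$\mathcal C_t=\{M\in\mathcal M:\|M-\bar M_t\|_t\le4\sqrt\beta\},\qquad \mathcal M_t=\{M\in\mathcal M:\mu^s\in\Psi_M\text{ for all }s<t\},$$
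$$\omega_t(z)=\sup_{M,M'\in\mathcal C_t}D(M,M';z),\qquad b_t(z)=G\min\{1,2\sqrt S\,\omega_t(z)\}.$$

**Algorithm 1** (parameter $\Lambda$). In each round $t$:

1. If $t=1$, or the current model $\hat M$ is not in $\mathcal C_t\cap\mathcal M_t$, start a new epoch. Choose $\hat M$ to maximize $\varphi_M(\Lambda)$ over the $M\in\mathcal M_t$ with $\|M-\bar M_t\|_t\le\sqrt\beta$. Let $(\hat R,\hat q)$ be an optimal certificate for $\varphi_{\hat M}(\Lambda)$.
2. Post the rule $R^t(\mu)_{h,s,a}=\hat R(\mu)_{h,s,a}+b_t(h,s,a,\mu_h)$.

We treat optima as attained. Using $1/T$-approximate optimizers changes the bounds by an additive constant.

**Theorem 5.1.** *Let Assumptions A and B hold. Put*
$$K=1+d_0+14d\log n,\qquad \mathcal E=c\,GH\sqrt{Sd\beta T\log n}+d_0G,\qquad \rho'=K\rho+\mathcal E,$$
*where $c$ is an absolute constant. For every $\Lambda\ge0$, with probability at least $1-3\delta$, Algorithm 1 achieves*
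$$\mathrm{Net}\ge T\varphi_{M^*}(\Lambda)-(1+\Lambda)\rho',$$
*and the bonuses it pays total at most $\mathcal E$.*

Up to the additive $\rho'$, this is the expression that defines $\mathrm{Val}_{M^*}$, evaluated at $\rho'$. Model uncertainty thus acts like an increase in the agents' regret. No Lipschitz constant appears, and the dependence on $H$ is polynomial.

The algorithm's cap is $B+G$, and $1+B+G\le3H(1+B)$. In the model of Widmer et al., the mediator chooses its cap and the agents' regret scales with one plus that cap. We therefore let the algorithm face regret $3H\rho$ when the informed mediator faces $\rho$.

**Corollary 5.2.** *Let $\rho\ge2\rho_0$. Let Algorithm 1 face adaptive regret $3H\rho$, so that $\rho'=3HK\rho+\mathcal E$. Each of the following holds with probability at least $1-3\delta$.*

*(a) (Every class.) Let $X=\sup_{M\in\mathcal M}\{TF_M^*-\mathrm{OPT}_M(\rho)\}$ be the worst-case regret of an optimal informed mediator. With $\Lambda=2(X+2)/\rho$, the algorithm's regret is*
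$$\tilde O\big(H(d+d_0+\sqrt{d\beta})\big)\cdot(X+\rho).$$

*(b) (Every game.) For any $\epsilon>0$, the choice $\Lambda=\epsilon GT/\rho'$ gives*
$$\mathrm{Net}\ge\mathrm{OPT}_{M^*}(\rho'/\epsilon+\rho_0)-\epsilon GT-\rho'-1.$$

No mediator with cap $B$ has worst-case regret below $X$, so (a) is the minimax optimality announced in Sec. 1. Thm. 5.1 also transfers all three rows of the table to unknown games, with $\rho'$ in place of $\rho$ and an additive $\rho'$. For the first row, the flow dimension is not needed.

**Corollary 5.3.** *Let Assumptions A and B hold, let $M^*$ be $L$-Lipschitz, and let $\Gamma$ be as in (3). With probability at least $1-3\delta$, a variant of Algorithm 1 with $B=H+1$ achieves*
$$T\max_{\mu\in\Psi_{M^*}}F(\mu)-\mathrm{Net}\le4\sqrt{\Gamma HT\rho'}+\rho',$$
*where $\rho'$ is as in Thm. 5.1 with $d_0$ replaced by $0$. A second variant attains the same bound for both the steering gap $\sum_t(\max_{\Psi_{M^*}}U-U(\mu^t))$ and the cost in excess of the baseline payment $\mathbf 1-r$ of Widmer et al.*

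For $\rho=\tilde O(\sqrt T)$ the rate is $\tilde O(T^{3/4})$, with density-dependent transitions and unknown $U$. For unknown $U$, the previous rate was $\tilde O(T^{5/6})$, with density-independent transitions.

### 5.2 The Price of Model Uncertainty

**Theorem 5.4.** *For every $m\ge4$, there is a class of $m$ games with $H=S=2$, $A=m$, $r=0$, known $U$, $d,d_0\le m$ and Lipschitz constants $O(1)$, such that the following holds for every cap $B\ge1$ and every $\rho\ge9B\sqrt{mT}$.*

*(a) An informed mediator has regret at most $7\sqrt{T\rho}$, even under external regret $\rho$.*

*(b) Under adaptive regret $\rho$, every uninformed mediator has worst-case expected regret at least $T/2$ whenever $T\le(m-2)\rho/(10B)$.*

*(c) Under external regret $\rho$, the same lower bound holds whenever $T\le4^m$.*

Fix $B$ and take $T$ at the threshold in (b). By (a), an informed mediator can suffer linear regret only against agents whose regret is $\Omega(m)$ times larger. So the factor of dimension in $\rho'$ is necessary. Part (c) shows that Thm. 5.1 fails under external regret.

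## 6 STEERING IN $N$-AGENT MARKOV GAMES

Consider now an $H$-step Markov game with $N$ possibly different agents and a known initial law. A context $z$ consists of a step, a joint state and a joint action. A model gives the law $Q_M(\cdot|z)$, on a finite set, of the next joint state and of rewards in $[0,1]$ for the agents and the mediator. Agent $i$ independently draws a policy from a mixture $x_i$ over a finite set $\Pi_i$. The mediator sees only the realized joint trajectory $\tau$, including the rewards.

Let $\mathcal P$ be any nonempty menu of payment rules $p:\tau\mapsto[0,B]^N$. Examples are anonymous rules, posted tolls, and rules that pay only some agents. With $u$ and $r_i$ denoting total rewards along $\tau$, put
$$f_M(p,x)=\mathbb E_x\Big[u-\frac1N\sum_ip_i\Big],\qquad g_M(p,x)_{i,\pi}=\mathbb E_{\pi,x_{-i}}[r_i+p_i]-\mathbb E_x[r_i+p_i].$$
Assumption B now bounds the interval sums of each coordinate of $g$. Define $\varphi_M$ with $p\in\mathcal P$ and profiles $x$ in place of $R$ and $\mu$.

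**Theorem 6.1.** *Set $G=H+B$ and replace $|\Pi|$ by $\sum_i|\Pi_i|$. Then Thm. 4.1 holds for every game and every menu.*

*Let $\mathcal M$ be finite, let $D$ be the Hellinger distance between outcome laws, and set $\beta=\log(|\mathcal M|/\delta)+H+3$. Then Thm. 5.1 and Cor. 5.2 hold with $d_0$ replaced by $0$ and $S$ by $1$. The algorithm posts a rule from $\mathcal P$ plus a bonus that is the same for all agents.*

Take the $N$-agent version of a $k$-parameter linear MFG, in which transitions depend on the empirical density. If the models have common supports and all nonzero probabilities are at least $p_0$, then $d=\tilde O(k\,p_0^{-3/2})$ (Appx. E). The price of model uncertainty is then only polylogarithmic in $N$.

## 7 CONCLUSION

One max–min function describes optimal steering, and an uninformed mediator attains it at the price of a polynomial increase in the agents' effective regret. Several limitations remain. Our algorithms are not computationally efficient, and we have not optimized the polynomial factors. The parameter $\Lambda$ is tuned to the class rather than learned. The learner also needs permission to add a bonus, and we do not determine what is possible when its cap or menu is rigid.

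## A PROOFS OF RESULTS IN SECTION 4

### A.1 Proof of Theorem 4.1

Suppose the mediator always posts the rule of a certificate $(R,q)$ with $\|q\|_1\le\Lambda$. By (1) with $I=[T]$,
$$\mathrm{Net}\ge T\inf_\mu\{f+\langle q,g\rangle\}-\Lambda\rho.$$
Taking suprema gives $\mathrm{Val}_M(\rho)\le\mathrm{OPT}_M(\rho)$.

The other inequality uses three facts:

1. The vector $g$ has $J=|\Pi|$ coordinates, each in $[-G,G]$.
2. The values of $f$ lie in an interval of length $G$.
3. For every $q\ge0$, some feasible flow has $\langle q,g\rangle=0$. For $q\neq0$, take the flow generated by $q/\|q\|_1$.

Put $v=\mathrm{Val}_M(\rho)/T$ and $a=\rho/T$. Fact 3 gives $v\le\sup f$. By definition, every $(R,q)$ satisfies
$$\inf_{\mu\in\Psi_M}\{f(R,\mu)+\langle q,g(R,\mu)-a\mathbf 1\rangle\}\le v.\tag{4}$$
We construct a population whose agents all use the same policy. Their individual regrets are then sums of coordinates of $g$.

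If $\rho+\rho_0\ge GT$, every behavior is admissible, and (4) with $q=0$ proves the claim. Otherwise, set
$$\ell=\log(8JGT^2),\qquad \eta=\frac{\sqrt{\ell/T}}{2G},\qquad\kappa=\frac1{2J(T+1)}.$$
In this case $a\le G$ and $\eta\le1/(8G)$.

Start with $W^1=\kappa\mathbf 1\in\mathbb R^J$. In round $t$, the population uses (4) to choose a flow whose payoff $f^t$ and gains $g^t$ satisfy
$$f^t+\langle\eta W^t,g^t-a\mathbf 1\rangle\le v+\frac1{2T}.$$
It then sets $W_j^{t+1}=(1+\eta(g_j^t-a))W_j^t+\kappa$. All weights stay at least $\kappa$. Summing over coordinates and rounds gives
$$0\le\|W^{t+1}\|_1\le1+\sum_{s\le t}(v-f^s)\le1+GT.\tag{5}$$
At $t=T$, this says that $\mathrm{Net}\le Tv+1$ on every realization.

Now let $I=[t_1,t_2]$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$W_j^{t_2+1}\ge\kappa\prod_{t\in I}(1+\eta(g_j^t-a))\ge\kappa\exp\Big(\eta\sum_{t\in I}(g_j^t-a)-4\eta^2G^2T\Big).$$
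Because $(1+GT)/\kappa\le e^\ell$, comparison with (5) yields
$$\sum_{t\in I}g_j^t\le\rho+\ell/\eta+4\eta G^2T=\rho+\rho_0.\qquad\square$$

### A.2 Proof of Theorem 4.2 and of (3)

For a flow $\mu$, let $V_h$ be the optimal value function of the frozen MDP, with $V_{H+1}=0$. Let $V^*(\mu)$ be its initial expected value. Define
$$\mathrm{gap}_h(s,a)=V_h(s)-r_h(s,a,\mu_h)-\langle P_h(\cdot|s,a,\mu_h),V_{h+1}\rangle\in[0,H].$$
Telescoping gives, for every mixture $w$,
$$\langle r+\mathrm{gap},\nu^w(\mu)\rangle=V^*(\mu),\qquad|\langle r+\mathrm{gap},\mu\rangle-V^*(\mu)|\le H\,\mathrm{res}_M(\mu).\tag{6}$$

**Upper bound in (a).** Fix $R$ and $q=\lambda w$. Map each flow $\mu$ to the set of vectors $(\lambda\nu^w(\mu)+y)/(1+\lambda)$, where $y$ ranges over the optimal occupancies of the frozen MDP. These sets are nonempty and convex, and the graph is closed by continuity. Kakutani's theorem gives a fixed point $\mu$. It is an occupancy of its own frozen MDP, so it is feasible. There $y\ge0$ and $\langle r,y\rangle=V^*(\mu)$, so (2) is at most $F(\mu)\le F(\mu^*)$.

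**A certificate.** Let $\iota(\mu)=\mathbb 1\{\sigma(\mu)>4H/\Lambda\}$. Take $q=\Lambda\pi^*$ and, coordinatewise,
$$R(\mu)=\mathrm{gap}+\iota(\mu)\,\mathbb 1\{\nu^{\pi^*}(\mu)>\mu\}.$$
This rule has cap $H+1$. The vectors $\nu^{\pi^*}(\mu)$ and $\mu$ have equal total mass, so the positive part of their difference has mass $\sigma/2$. By (6),
$$f\ge F(\mu)-H\,\mathrm{res}_M-\iota H,\qquad\langle q,g\rangle\ge\Lambda(\iota\sigma/2-H\,\mathrm{res}_M).$$
Hence every flow, feasible or not, satisfies
$$f+\langle q,g\rangle+(1+\Lambda)H\,\mathrm{res}_M(\mu)\ge F(\mu)+\iota(\mu)\Lambda\sigma(\mu)/4.\tag{7}$$

**Lower bound in (a).** The continuous function $\sigma$ vanishes only at $\mu^*$. By compactness, for each $\epsilon>0$ there is $\sigma_0>0$ such that $F\ge F(\mu^*)-\epsilon$ where $\sigma\le\sigma_0$. Where $\sigma>\sigma_0$, the right side of (7) exceeds $F(\mu^*)$ once $\Lambda$ is large.

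**Part (b).** If $\iota=0$, the right side of (7) is at least $F_M^*-\Gamma(4H/\Lambda)^\gamma$. If $\iota=1$, it is at least $F_M^*$, because $\sigma\le2H$ gives $\Gamma\sigma^\gamma\le\Lambda\sigma/4$. When $\gamma=1$ and $\Lambda<4\Gamma$, the claim follows from $\varphi_M\ge0$ and $F_M^*\le H$.

**Part (c).** Let $\pi^\circ$ be the optimal deterministic policy at $\mu^*$. The mixture $\pi^*$ gives it positive mass. For large $\lambda$, we can therefore define a mixture $w$ by $\lambda w=(1+\lambda)\pi^*-\pi^\circ$. With $y$ as in (2), the vector $x=y-\nu^{\pi^\circ}(\mu)$ equals $(1+\lambda)(\mu-\nu^{\pi^*}(\mu))$. Thus $\|x\|_1=(1+\lambda)\sigma$.

Use the threshold rule $R=B\,\mathbb 1\{y<0\}$. For feasible $\mu$, (2) and (6) give
$$f+\langle q,g\rangle=F(\mu)+\langle\mathrm{gap},y\rangle+B\|y_-\|_1\ge F(\mu)+\underbrace{\langle\mathrm{gap},y_+\rangle+\|y_-\|_1}_{\mathrm{pen}}.$$
It suffices to show that $\mathrm{pen}\ge\Gamma\sigma$. By continuity, there are $c_1\in(0,1]$ and $\sigma_0>0$ such that all actions off $\pi^\circ$ have gap at least $c_1$ whenever $\sigma\le\sigma_0$.

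Suppose $\sigma\le\sigma_0$. Let $o_h=\sum_s\sum_{a\ne\pi_h^\circ(s)}|y_h(s,a)|$, so that $\mathrm{pen}\ge c_1\sum_ho_h$. The vector $x$ agrees with $y$ off $\pi^\circ$. It also obeys the frozen flow equations with zero initial marginal. Hence $\|x_h\|_1\le\|x_{h-1}\|_1+2o_h$, with $x_0=0$. It follows that $\mathrm{pen}\ge c_1(1+\lambda)\sigma/(2H)$.

Suppose $\sigma>\sigma_0$. The coordinates of $y$ sum to $H$, so
$$\mathrm{pen}\ge(\|y\|_1-H)/2\ge(1+\lambda)\sigma/2-H.$$
In both cases $\mathrm{pen}\ge\Gamma\sigma$ once $\lambda$ is large enough.

**Proof of (3).** The simulation identity shows that $V^*$ is $(L_r+HL)$-Lipschitz. The map $\mu\mapsto\langle r(\mu),\mu\rangle$ is $(L_r+1)$-Lipschitz. So $F$ is Lipschitz with the first factor in (3).

Let $\sigma_h=\|\mu_h-\nu_h^{\pi^*}(\mu)\|_1$ and $u_h=\|\nu_h^{\pi^*}(\mu)-\mu_h^*\|_1$. Then $u_1=0$ and $u_{h+1}\le u_h+L(u_h+\sigma_h)$. Unrolling gives
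$$\|\mu-\mu^*\|_1\le\sum_h(1+L)^{H-h}\sigma_h\le(1+L)^{H-1}\sigma.$$
This argument applies to all flows, including infeasible ones. $\square$

### A.3 Proof of Proposition 4.3

States and actions are $\{0,1\}$, and all agents start in state $0$. The state at step $2$ equals the first action. From then on state $1$ is absorbing, and state $0$ moves to $1$ with probability $\min\{1,Lx_h\}$, where $x_h$ is the mass in state $1$. Let $U=1-x_H$.

For this game we use the benchmark $F_M^*=1$, which holds for every positive cap. Indeed, paying $1/\Lambda\le B$ for the first action $0$ certifies a value of at least $1-x_H+x_2-1/\Lambda$. Scaling $q$ by $(1+L)^{H-2}\ge x_H/x_2$ certifies $1-1/\Lambda$. (The cap is positive throughout.)

If $Lx_h<1$, the odds $x_h/(1-x_h)$ are multiplied in one step by $1+L/(1-Lx_h)\ge1+L$. Otherwise $x_{h+1}=1$. Put $\Gamma_0=(1+L)^{H-2}$.

Given $(R,\lambda w)$, let $\pi$ always play $1$, and take the flow generated by $(\lambda w+\pi)/(1+\lambda)$. There $y\ge0$, so (2) is at most $1-x_H$. The odds at step $2$ are at least $1/\lambda$, so $x_H\ge\Gamma_0/(\Gamma_0+\lambda)$. Splitting at $\Lambda=\Gamma_0$ gives
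$$T-\mathrm{Val}_M(\rho/2)\ge\inf_{\Lambda\ge0}\Big\{\frac{T\Gamma_0}{\Gamma_0+\Lambda}+\frac{\Lambda\rho}2\Big\}\ge\min\{T/2,\sqrt{\Gamma_0T\rho}\}.$$
Thm. 4.1 gives $\mathrm{OPT}_M(\rho)\le\mathrm{Val}_M(\rho/2)+1$. $\square$

## B PROOFS OF RESULTS IN SECTION 5.1

**Lemma B.1.** *With probability at least $1-2\delta$, $\|\bar M_t-M^*\|_t^2\le\beta$ for all $t$.*

*Proof.* Index the at most $n$ observations by $i$, and let $\xi_i$ be their noise vectors. By Hoeffding's lemma, each $\xi_i$ is conditionally 1-sub-Gaussian in every direction. Also $\mathbb E\|\xi_i\|_2\le2$.

For an element of the cover, let $u_i'$ be its prediction error at context $i$. Then $\exp\sum_i(\langle\xi_i,u_i'\rangle/4-\|u_i'\|^2/32)$ is a supermartingale. By Ville's inequality and a union bound, with probability $1-\delta$ all cover elements satisfy, at all times,
$$\sum_i\langle\xi_i,u_i'\rangle\le\tfrac18\sum_i\|u_i'\|^2+4\log(\mathcal N/\delta).$$
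By Markov's inequality, $\sum_i\|\xi_i\|\le2n/\delta$ with probability $1-\delta$.

Let $u_i$ be the errors of $\bar M_t$. Least squares gives $\sum\|u_i\|^2\le2\sum\langle\xi_i,u_i\rangle$. Passing to the nearest cover element and back,
$$\sum\|u_i\|^2\le\tfrac12\sum\|u_i\|^2+8\log(\mathcal N/\delta)+5.$$
Since $D=\|u_i\|/2$, the claim follows. $\square$

**Lemma B.2.** $\sum_{t,h}\omega_t(z_{t,h})^2\le66\,d\beta\log n$.

*Proof.* Fix $\epsilon\ge n^{-1/2}$. Process the contexts of width above $\epsilon$ in order. Put each into the first bin of whose contents it is $\epsilon$-independent. Every bin holds at most $d$ contexts.

A context of round $t$ has witnesses $M,M'\in\mathcal C_t$ with $D>\epsilon$, and $\|M-M'\|_t^2\le64\beta$. Each bin it skips has $\sum D^2(M,M';\cdot)>\epsilon^2$. So it skips at most $64\beta/\epsilon^2$ bins consisting only of earlier rounds, and at most $H$ other bins. Thus at most $d(64\beta/\epsilon^2+H+1)$ widths exceed $\epsilon$. Integrating over $\epsilon^2\in[1/n,1]$ bounds the sum by $1+d(64\beta\log n+H+1)$. $\square$

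**Lemma B.3.** *On the event of Lemma B.1, there are at most $K$ epochs, and $\mu^t\notin\Psi_{\hat M}$ in at most $d_0$ rounds.*

*Proof.* In every round, $\hat M$ and $M^*$ both lie in $\mathcal C_t\cap\mathcal M_t$. The flows with $\mu^t\notin\Psi_{\hat M}$ therefore form a sequence as in Definition 2.2. This bounds those rounds, and the epochs they end, by $d_0$.

Consider an epoch that starts at $t_0$ and is replaced at $t_1$ because $\hat M\notin\mathcal C_{t_1}$. The triangle inequality gives $\|\hat M-M^*\|_{t_0}^2\le4\beta$ and $\|\hat M-M^*\|_{t_1}^2>9\beta$. The epoch thus contributes more than $5\beta$ to the sum in Lemma B.2. There are at most $14d\log n$ such epochs. $\square$

**Proof of Theorem 5.1.** Work on the event of Lemma B.1 and fix a round $t$. Evaluate everything at $\mu=\mu^t$, and use hats for quantities in $\hat M$. Let $b$ be the bonus vector, and put $e_t=\langle b,\mu\rangle+b_t(H+1,\mu)$.

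For a policy $\pi$, let $\hat V_h$ be its value under transitions $\hat P$ and rewards $\hat r+\hat R$. The simulation identity reads
$$\langle r+\hat R,\nu^\pi\rangle-\langle\hat r+\hat R,\hat\nu^\pi\rangle=\sum_h\big\langle\nu_h^\pi,\ r_h-\hat r_h+(P_h-\hat P_h)\hat V_{h+1}\big\rangle.$$
Each entry in the last bracket has absolute value at most $G$. By Cauchy–Schwarz, it is also at most $2G\sqrt S\,\omega_t$. Hence
$$\langle r+\hat R+b,\nu^\pi\rangle\ge\langle\hat r+\hat R,\hat\nu^\pi\rangle.$$
Moreover $|r-\hat r|\le b$ and $|U-\hat U|\le b_t(H+1,\mu)$. Therefore
$$g_{M^*}(R^t,\mu)\ge g_{\hat M}(\hat R,\mu)-2e_t\mathbf 1,\qquad f_{M^*}(R^t,\mu)\ge f_{\hat M}(\hat R,\mu)-2e_t.\tag{8}$$

If $\mu\in\Psi_{\hat M}$, the certificate and optimism give
$$f_{\hat M}(\hat R,\mu)+\langle\hat q,g_{\hat M}(\hat R,\mu)\rangle\ge\varphi_{\hat M}(\Lambda)\ge\varphi_{M^*}(\Lambda).$$
In the at most $d_0$ other rounds, the left side is at least $\varphi_{M^*}(\Lambda)-(1+\Lambda)G$. Apply (8), sum over rounds, and use (1) once in each epoch:
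$$\mathrm{Net}\ge T\varphi_{M^*}(\Lambda)-\Lambda K\rho-(1+\Lambda)\Big(2\sum_te_t+d_0G\Big).\tag{9}$$

Given the past and the current policies, $e_t$ is the expectation of $\sum_hb_t(z_{t,h})\in[0,(H+1)G]$. By Azuma's inequality, Cauchy–Schwarz and Lemma B.2, with probability $1-\delta$,
$$\sum_te_t\le2G\sqrt{66\,Snd\beta\log n}+(H+1)G\sqrt{T\log(1/\delta)}.$$
Choose $c$ so that this implies $3\sum_te_t+d_0G\le\mathcal E$. Both claims follow. $\square$

**Proof of Corollary 5.2.** (a) By Thm. 4.1, $\mathrm{Val}_{M^*}(\rho/2)\ge TF^*_{M^*}-X-1$. So some $\Lambda^*$ satisfies
$$T(F_{M^*}^*-\varphi_{M^*}(\Lambda^*))+\Lambda^*\rho/2\le X+2.$$
Both terms on the left are non-negative. Hence $\Lambda^*\le\Lambda$, and $T\varphi_{M^*}(\Lambda)\ge TF_{M^*}^*-X-2$. Thm. 5.1 now bounds the regret by $(X+2)(1+2\rho'/\rho)+\rho'$. Finally, $\rho\ge G\sqrt{ST}$ gives $\rho'/\rho=\tilde O(H(d+d_0+\sqrt{d\beta}))$.

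(b) The function $\varphi_{M^*}$ is nondecreasing and varies by at most $G$. The supremum defining $\mathrm{Val}_{M^*}(\rho'/\epsilon)$ may therefore be restricted to $[0,\Lambda]$, so it is at most $T\varphi_{M^*}(\Lambda)$. Apply Thms. 5.1 and 4.1. $\square$

**Proof of Corollary 5.3.** Replace $\mathcal M_t$ by $\mathcal M$, and replace $\varphi_M$ by
$$\tilde\varphi_M(\Lambda)=\sup_{R,\ q\ge0,\ \|q\|_1\le\Lambda}\ \inf_{\text{all flows }\mu}\{f_M+\langle q,g_M\rangle+(1+\Lambda)H\,\mathrm{res}_M(\mu)\}.$$
Both (7) and the proof of (3) apply to all flows. Hence $\tilde\varphi_{M^*}(\Lambda)\ge F_{M^*}^*-4\Gamma H/\Lambda$.

Since $\mu^t$ is feasible in $M^*$,
$$H\,\mathrm{res}_{\hat M}(\mu^t)\le H\big\langle\mu^t,\|P-\hat P\|_1\big\rangle\le2He_t/G\le e_t.$$
So (9) holds for $\tilde\varphi$, with $3\sum e_t$ in place of $2\sum e_t$ and without the terms involving $d_0$. Take $\Lambda=2\sqrt{\Gamma HT/\rho'}$.

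For the second variant, drop the residual term and replace $f$ by $U(\mu)-(\langle r+R,\mu\rangle-H)_+$. The subtracted term is the positive part of the cost above the baseline $\mathbf 1-r$, and (8) still holds. Let $\pi^*$ generate a maximizer of $U$ on $\Psi_{M^*}$. The certificate $R=\mathbf 1-r+\iota\,\mathbb 1\{\nu^{\pi^*}>\mu\}$, $q=\Lambda\pi^*$ satisfies (7) with $U$ in place of $F$ and no residual. The same argument then bounds the steering gap plus the total positive excess cost. Both summands are non-negative. $\square$

## C PROOF OF THEOREM 5.4

Let $x\in\Delta([m])$ be the distribution of first actions. In game $M_j$, every agent starts in state $0$ and moves to state $1$ with probability $(10x_j-9)_+$, whatever its own action. The utility is the mass in state $1$ at step $2$. Say that $x$ *opens* $j$ if $x_j>0.9$. Each $x$ opens at most one index, so an independent sequence contains at most one context per index. Hence $d\le m$. Also $d_0\le m$, because the class has $m$ elements.

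**(a)** Pay $\alpha\le1$ for the first action $j$. External regret gives $\alpha\sum_t(1-x_j^t)\le\rho$. Since $U\ge1-10(1-x_j)$, we get $\mathrm{Net}\ge T-10\rho/\alpha-\alpha T$. The same inequality with $\|q\|_1=10/\alpha$ shows that $F^*_{M_j}=1$. Take $\alpha=\sqrt{10\rho/T}$, or pay nothing if this exceeds $1$.

**Reduction for (b) and (c).** We construct populations that react only to past flows and payment vectors, and that open at most $m/2$ indices. Run the mediator in the auxiliary game where state $1$ is never reached. Some $j$ is never opened with probability at least $1/2$. Until $j$ is opened, the interaction in $M_j$ is identical to this one. So in $M_j$ we have $\mathrm{Net}\le0$ with probability at least $1/2$, and the expected regret is at least $T/2$.

We use projected gradient ascent with step $\eta$, on an increasing sequence of closed convex subsets of $\Delta([m])$, with gains in $[0,B]^m$. The usual telescoping (Zinkevich, 2003) bounds its regret on any interval by $1/\eta+\eta mB^2T/2$, against every point available at the start of that interval. The best step makes this $b_0=B\sqrt{2mT}\le\rho/6$.

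Transitions ignore the agent's own action, so regret splits over the two steps. At step $2$, the agents run this algorithm in each state on the payments weighted by that state's mass. This contributes at most $2b_0$. It remains to describe step $1$.

**(b)** Use the full simplex and $\eta=4/\rho$. The interval regret at step $1$ is at most $\rho/4+b_0^2/\rho\le\rho/2$. Projection onto the simplex subtracts a common number in $[0,\eta B]$ and truncates at zero, so each coordinate moves by at most $\eta B$ per round. Passing from one open index to another therefore takes at least $\rho/(5B)$ rounds. At most $1+5BT/\rho\le m/2$ indices are opened.

**(c)** Use the best step. Let $Z_j$ be the cumulative step-1 regret against action $j$. Impose the constraint $x_j\le0.9$ until $Z_j$ first reaches $2b_0$, and then *release* $j$ permanently. Then $Z_j\le2b_0+B+b_0\le4b_0$ at all times, so the total external regret is at most $6b_0\le\rho$. Only released indices can be opened.

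We claim that releases occur one at a time, and that at the $k$-th release every unreleased $l$ has $2b_0-Z_l\ge w_k:=2b_0\cdot5^k$. This holds initially with $k=0$. Suppose $j$ is released next, and let $l\ne j$ have been unreleased at the $k$-th release. In between, $Z_j$ has risen by at least $w_k$. The point $0.9e_j+0.1e_l$ was always available, so $0.9Z_j+0.1Z_l$ has risen by at most $b_0$. Therefore
$$2b_0-Z_l\ge w_k+9w_k-10b_0\ge5w_k,$$
which proves the claim.

Since $Z_l\ge-BT$, a $k$-th release with $k<m$ requires $5^k\le1+BT/(2b_0)\le1+\sqrt T\le5^{m/2}$. So there are at most $m/2$ releases. $\square$

## D PROOF OF THEOREM 6.1

Facts 1 and 2 of Appx. A.1 hold with $J=\sum_i|\Pi_i|$. For Fact 3, let agent $i$ play the mixture proportional to $q_{i,\cdot}$, or any mixture if that block is zero. The proof of Thm. 4.1 then applies with profiles in place of flows.

For learning, let $\bar M_t$ maximize the likelihood, and normalize $D^2=1-\sum_o\sqrt{Q_M(o|z)Q_{M'}(o|z)}$. For each $M$, the product over observations of $e^{D^2(M,M^*;z)}\sqrt{Q_M(o|z)/Q_{M^*}(o|z)}$ is a non-negative supermartingale, since $(1-x)e^x\le1$. Ville's inequality and a union bound give $\|\bar M_t-M^*\|_t^2\le\log(|\mathcal M|/\delta)$ for all $t$, with probability $1-\delta$.

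Run Algorithm 1 with $\mathcal M_t=\mathcal M$, and pay every agent the bonus
$$b_t(\tau)=\sqrt2\,G\sum_{h\le H}\omega_t(z_h).$$
This enlarges the agents' payoff range by a factor of at most $3H$. Every profile is available in every model, so Lemmas B.2 and B.3 hold without $d_0$.

The total variation between two trajectory laws is at most the expected sum of the one-step total variations, and each of these is at most $\sqrt2D$. Hence, for every profile $x$ and every function $\Phi(\tau)$ with range of length $G$,
$$\big|\mathbb E_x^{M^*}\Phi-\mathbb E_x^{\hat M}\Phi\big|\le\mathbb E_x^{M^*}b_t.$$
At a deviating profile, the bonus covers this error. At the played profile $x^t$, the bonus and the error together amount to at most $2e_t$, where $e_t=\mathbb E_{x^t}^{M^*}b_t$. This is (8). The remaining steps for Thm. 5.1 and Cor. 5.2 are unchanged. $\square$

## E DIMENSION OF LINEAR CLASSES

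Let the model be affine in $\theta\in\mathbb R^k$, on a parameter set of diameter at most $1$.

**Flow dimension.** Feasibility of a given flow is a system of linear equations in $\theta$. A sequence as in Definition 2.2 yields a strictly decreasing chain of nonempty affine subspaces. Hence $d_0\le k$.

**Eluder dimension of MFGs.** Here $D^2=u^\top Y_zu$, where $u=\theta-\theta'$ and $Y_z\succeq0$ has trace at most some $C$. Along an independent sequence, put $\Sigma_i=I/n+\sum_{j<i}Y_{z_j}$. The witness at position $i$ satisfies $u^\top Y_{z_i}u\ge\alpha\,u^\top\Sigma_iu$ with $\alpha=1/2$. So $\det\Sigma_{i+1}\ge(1+\alpha)\det\Sigma_i$. A sequence of length $d$ thus has $(1+\alpha)^d\le(1+ndC)^k$, which gives $d=\tilde O(k/\alpha)$. The bound on $\beta$ follows by covering the parameter set.

**Eluder dimension of $N$-agent games.** Suppose the agents' outcomes are independent given $z$, with laws $Q_{\theta,i}$ affine in $\theta$, and the mediator's reward is a known function of $z$. Suppose the supports do not depend on $\theta$, and all nonzero probabilities are at least $p_0$.

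Put $\ell_z=-\log(1-D^2)$, which is additive over the agents, and $u^\top Y_zu=\frac18\sum_i\|Q_{\theta,i}-Q_{\theta',i}\|_2^2$. Each agent's squared Hellinger distance lies between its term in this sum and $1/p_0$ times that term. Its Hellinger affinity is at least $\sqrt{p_0}$. Hence
$$u^\top Y_zu\le\ell_z\le p_0^{-3/2}\,u^\top Y_zu.$$
Since $-\log(1-x)$ is superadditive, independence implies $\ell_{z_i}>\max\{1/n,\sum_{j<i}\ell_{z_j}\}$. The determinant argument then applies with $\alpha=p_0^{3/2}/2$ and $C$ linear in $N$. This gives $d=\tilde O(k\,p_0^{-3/2})$. $\square$
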